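\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SA}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}
\title{Precise bounds on quasi-monotone relative operator entropies and monotone operator means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Bounds on relative operator entropies and operator means are usually obtained within the theory of Kubo and Ando, whose central axiom is the transformer inequality. We show that, for invertible positive operators on a Hilbert space of dimension at least two, the basic bounds come from the order itself. Every order-preserving map $M$ of $n$ operators with $M(A,\dots,A)=A$ lies between the harmonic and the arithmetic mean with the same constant weights, and every operator between these bounds is the value of such a map. No continuity, homogeneity or invariance is assumed. This follows from a corresponding theorem for relative entropies that satisfy a comparison condition, called quasi-monotonicity. We deduce the Kubo--Ando representation for every order-preserving operation with $A\sigma(aA)=f(a)A$, without the transformer inequality or the continuity axiom. We also determine all order-preserving quasi-arithmetic means of two operators. In a unital $C^*$-algebra, the bounds hold for all monotone means, with central weights, exactly when there is no nonzero commutative ideal.

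\vspace{3mm}

\section{Introduction}
Let $A$ and $B$ be invertible positive operators on a complex Hilbert space $\HH$. For a continuous real function $f$ on $(0,\infty)$, put
$$
P_f(A|B)\equiv A^{1/2}f\left(A^{-1/2}BA^{-1/2}\right)A^{1/2}.
$$
The choice $f=\log$ gives the relative operator entropy $S(A|B)$ of Fujii and Kamei \cite{FK}. The choice $f(x)=\ln_r x\equiv (x^r-1)/r$ gives the Tsallis relative operator entropy $T_r(A|B)$ of \cite{YKF}. We allow $-1\le r\le 1$ and set $T_0\equiv S$. The extreme members of this family are
$$
T_{-1}(A|B)=A-AB^{-1}A,\qquad T_1(A|B)=B-A.
$$
The weighted arithmetic, harmonic and geometric means are denoted by $A\nabla_tB\equiv(1-t)A+tB$, $A!_tB\equiv(A^{-1}\nabla_tB^{-1})^{-1}$ and $A\sharp_tB\equiv A+tT_t(A|B)$.

Furuta \cite{Furuta} proved that, for every $a>0$,
\begin{equation}\label{furuta}
(\log a)A+A-aAB^{-1}A\le S(A|B)\le(\log a)A+\frac1aB-A .
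\end{equation}
Versions for $T_r$ were found in \cite{FYK,Zou}. Furuichi \cite{Furuichi} determined the order among these versions and, for comparable $A$ and $B$, inserted further terms into the chain
\begin{equation}\label{chain}
T_{-1}(A|B)\le T_{-r}(A|B)\le S(A|B)\le T_r(A|B)\le T_1(A|B)\qquad(0<r\le1).
\end{equation}
In all these results every term has the form $P_f$, so a scalar inequality suffices. The reason for working with this form is the following theorem.

\begin{The}{\bf (\cite{KA})}\label{KAthm}
Let $\dim\HH=\infty$. Let $\sigma$ be a binary operation on positive operators that is order-preserving, strongly continuous along decreasing sequences, and satisfies $I\sigma I=I$ and the transformer inequality
$$
C(A\sigma B)C\le(CAC)\sigma(CBC)\qquad(C\ge0).
$$
Then $A\sigma B=P_f(A|B)$ for invertible $A,B$, where $f$ is operator monotone. If $\sigma$ is symmetric, then $A!_{1/2}B\le A\sigma B\le A\nabla_{1/2}B$.
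\end{The}

It is the transformer inequality that reduces operators to scalars here. The later characterizations known to us retain it, as in the finite-dimensional theory of \cite{FM}, or use another invariance. For instance, Effros and Hansen \cite{EH} combine convexity and homogeneity with unitary invariance and compatibility with direct sums. For three or more operators, the harmonic--arithmetic bounds have been proved for particular constructions \cite{ALM,Palfia} or imposed as a hypothesis \cite{HK}.

For numbers, monotonicity gives no such bounds, as the minimum, the maximum and the median show. Kadison's anti-lattice theorem \cite{Kadison1} says that the minimum and the maximum have no counterpart for operators. In this paper we prove that the operator order is much more restrictive than this. As soon as $\dim\HH\ge2$, the outer bounds in (\ref{chain}) hold, up to one constant factor, for every quasi-monotone map that vanishes on the diagonal (Theorem \ref{main}). Hence every order-preserving idempotent map of $n$ operators satisfies weighted harmonic--arithmetic bounds (Corollary \ref{means}). In both cases the bounds describe exactly the set of possible values.

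Restoring the parameter $a$ of (\ref{furuta}), we then obtain the representation in Theorem \ref{KAthm} from monotonicity and the values on proportional pairs (Theorem \ref{rep}). Next we prove an operator counterpart of the Kolmogorov--Nagumo--Acz\'el theorem on quasi-arithmetic means \cite{Aczel} (Theorem \ref{KN}). The closest earlier result is due to Moln\'ar \cite{Molnar2}, who showed that the arithmetic and harmonic means are the only quasi-arithmetic ones among the symmetric Kubo--Ando means. Finally we identify the unital $C^*$-algebras in which the bounds for means remain valid (Theorem \ref{cstar}).

\section{Main results}
We assume throughout that $\dim\HH\ge2$; the dimension may be infinite. Let $\SA$ be the space of bounded self-adjoint operators and $\PP$ the set of invertible positive operators. We write $X[v]\equiv\langle Xv,v\rangle$. The operator $v\mapsto\langle v,x\rangle x$ is denoted by $xx^*$, and $E_x$ is the projection onto $\mathbb{C}x$. For a tuple $\bB=(B_1,\dots,B_n)$, expressions such as $\bB-A$, $\bB^{-1}$ and $\bB[v]$, and all inequalities, are understood coordinatewise.

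A {\it monotone mean} is an order-preserving map $M:\PP^n\to\PP$ with $M(A,\dots,A)=A$ for all $A$. We call a map $R:\PP\times\PP^n\to\SA$ {\it quasi-monotone} if
\begin{equation}\label{qm}
A\le A',\quad \bB\le\bB',\quad Av=A'v\quad\Longrightarrow\quad R(A|\bB)[v]\le R(A'|\bB')[v].
\end{equation}
Thus $R$ is order-preserving in $\bB$, and in $A$ it satisfies the Kamke condition known from the comparison theory of differential equations.

Every order-preserving map is quasi-monotone. The property survives the addition of real multiples of $A$, positive linear combinations and pointwise limits. It therefore holds for $(A!_tB-A)/t$ with $0<t\le1$, and for the limit $T_{-1}(A|B)$ at $t=0$. If $f$ is operator monotone, then by L\"owner's theorem $P_f(A|B)-f(1)A$ is the integral of these maps against a finite positive measure on $[0,1]$. So $P_f$ is quasi-monotone for every operator monotone $f$. This covers all terms of (\ref{chain}).

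\begin{The}\label{main}
\begin{itemize}
\item[(i)] Let $R:\PP\times\PP^n\to\SA$ be quasi-monotone, with $R(A|A,\dots,A)=0$ for all $A$. Then there are unique constants $w_1,\dots,w_n\ge0$ such that, for all $A$ and $\bB$,
\begin{equation}\label{mainineq}
\sum_{i=1}^n w_iT_{-1}(A|B_i)\le R(A|\bB)\le\sum_{i=1}^n w_iT_1(A|B_i).
\end{equation}
\item[(ii)] Fix $w_1,\dots,w_n\ge0$, $A$ and $\bB$. Every operator between the two bounds in (\ref{mainineq}) is the value at $(A|\bB)$ of a map as in (i) with these constants.
\end{itemize}
\end{The}

The proof rests on two lemmas, in which $R$ is as in (i). As in the study of order automorphisms \cite{Molnar1}, differences of rank one play a special role.

\begin{Lem}\label{rankone}
Let $A\in\PP$ and $B_i=A+s_ixx^*\in\PP$ with $s_i\in\mathbb{R}$. Then $R(A|\bB)$ is a real multiple of $xx^*$.
\end{Lem}
{\it Proof:}
Let $D_-$ and $D_+$ be the least and the greatest of $A,B_1,\dots,B_n$, and put $R_\pm\equiv R(A|D_\pm,\dots,D_\pm)$. Then $R_-\le0\le R_+$ and $R_-\le R(A|\bB)\le R_+$. If $z\perp x$, then $D_\pm z=Az$, so (\ref{qm}) gives
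$$
R_+[z]\le R(D_+|D_+,\dots,D_+)[z]=0,\qquad R_-[z]\ge R(D_-|D_-,\dots,D_-)[z]=0.
$$
The quadratic forms of the positive operators $-R_-$ and $R(A|\bB)-R_-$ therefore vanish at $z$. Hence both operators annihilate $z$, and $R(A|\bB)$ vanishes on $x^\perp$.

\hfill\qed

\begin{Lem}\label{transport}
Let $A\in\PP$, $\bB\in\PP^n$ and $\bX\in\SA^n$. Let $u,v$ be nonzero vectors with $(B_i-A)[v]<X_i[u]$ for every $i$. Then, for all sufficiently large $N$,
$$
R(A|\bB)[v]\le R(NI|NI+\bX)[u].
$$
\end{Lem}
{\it Proof:}
We move upwards from $A$ to $NI$ in six steps, and use Lemma \ref{rankone} to change the test vector between the steps. Put $p_1\equiv v$ and $p_6\equiv u$, and choose unit vectors
$$
p_2\perp v,\qquad p_3\perp Av,\qquad p_4\perp p_3,\qquad p_5\perp u.
$$
For $j=1,3,5$, set
$$
Q_j\equiv\tfrac16(I-E_{p_j}+E_{p_{j+1}}),\qquad Q_{j+1}\equiv\tfrac16(I+E_{p_j}-E_{p_{j+1}}).
$$
Set also $Y_3\equiv(Av)(Av)^*/A[v]$, $Y_1\equiv A-Y_3$, and $Y_j\equiv0$ for the other indices. Then
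$$
Q_jp_j=Y_jp_j=0,\qquad Q_j\ge\tfrac16(I-E_{p_j}),\qquad\sum_{j=1}^6Q_j=I,\qquad\sum_{j=1}^6Y_j=A.
$$
Two consecutive vectors $p_j,p_{j+1}$ are either linearly independent or parallel unit vectors. So there are $x_1,\dots,x_5$ with $|\langle p_j,x_j\rangle|=|\langle p_{j+1},x_j\rangle|=1$. Choose numbers
$$
(B_i-A)[v]<s_{i,1}<\dots<s_{i,5}<X_i[u].
$$
Put $X_{i,0}\equiv B_i-A$, $X_{i,j}\equiv s_{i,j}x_jx_j^*$ for $1\le j\le5$, and $X_{i,6}\equiv X_i$. By construction,
\begin{equation}\label{gain}
(X_{i,j}-X_{i,j-1}-Y_j)[p_j]>0\qquad(1\le j\le6).
\end{equation}
Define $A_0\equiv A$, $A_j\equiv A_{j-1}+NQ_j-Y_j$ and $B_{i,j}\equiv A_j+X_{i,j}$. Then $A_6=NI$ and $A_jp_j=A_{j-1}p_j$. Since $Y_jp_j=0$, we have $A_j\ge A_{j-1}$ for large $N$.

If $Y\in\SA$ and $Y[p]>0$, then $Y+N(I-E_p)\ge0$ for large $N$, as one sees from the Schur complement. By (\ref{gain}), we thus also have $B_{i,j}\ge B_{i,j-1}$ for large $N$. In particular all $A_j$ and $B_{i,j}$ belong to $\PP$. Write $R_j\equiv R(A_j|B_{1,j},\dots,B_{n,j})$. Condition (\ref{qm}) and Lemma \ref{rankone} give, respectively,
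$$
R_{j-1}[p_j]\le R_j[p_j]\quad(1\le j\le6),\qquad R_j[p_j]=R_j[p_{j+1}]\quad(1\le j\le5).
$$
Together these yield $R_0[v]\le R_6[u]$.

\hfill\qed

\vspace{2mm}
\noindent{\it Proof of Theorem \ref{main}:}
(i) For $s\in\mathbb{R}^n$, define
$$
h(s)\equiv\sup\{R(A|\bB)[v]\;:\;A\in\PP,\ \bB\in\PP^n,\ v\ne0,\ (B_i-A)[v]<s_i\mbox{ for all }i\}.
$$
The set is nonempty, so $h$ takes values in $(-\infty,\infty]$. It is nondecreasing, and $h(s-\delta)\uparrow h(s)$ as the scalar $\delta$ decreases to $0$. For $\bX\in\SA^n$, write $R_N\equiv R(NI|NI+\bX)$. Lemma \ref{transport} and the definition of $h$ show that, for $u\neq0$ and $\delta>0$,
\begin{equation}\label{squeeze}
h(\bX[u])\le\liminf_{N\to\infty}R_N[u]\le\limsup_{N\to\infty}R_N[u]\le h(\bX[u]+\delta).
\end{equation}
The choice $\bX=0$ gives $h(0)\le0$.

Now let $s,t\in\mathbb{R}^n$. Take orthonormal vectors $p,q$ and $X_i\equiv s_iE_p+t_iE_q$. Then $\bX[p]=s$, $\bX[q]=t$ and $\bX[p\pm q]=s+t$. Applying (\ref{squeeze}) to the parallelogram identity
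$$
2R_N[p]+2R_N[q]=R_N[p+q]+R_N[p-q],
$$
we obtain
$$
h(s)+h(t)\le h(s+t+\delta),\qquad h(s+t)\le h(s+\delta)+h(t+\delta).
$$
Replace $s,t$ by $s-\delta,t-\delta$ and let $\delta\downarrow0$. This gives $h(s+t)=h(s)+h(t)$. The case $t=-s$ shows that $h$ is finite. An additive nondecreasing function is linear, so $h(s)=\sum_iw_is_i$ with $w_i\ge0$. The upper bound in (\ref{mainineq}) now follows from the definition of $h$.

For the lower bound, consider $\widetilde R(A|\bB)\equiv-A\,R(A^{-1}|\bB^{-1})\,A$, which also vanishes on the diagonal. Under the hypotheses of (\ref{qm}), the vector $y\equiv Av=A'v$ satisfies $A'^{-1}y=A^{-1}y$. Since inversion reverses the order, we get $R(A'^{-1}|\bB'^{-1})[y]\le R(A^{-1}|\bB^{-1})[y]$. Thus $\widetilde R$ is quasi-monotone. Its upper bound, evaluated at $(A^{-1}|\bB^{-1})$, reads
$$
R(A|\bB)\ge\sum_iw_i'(A-AB_i^{-1}A)
$$
with constants $w_i'\ge0$. Take $B_i=xI$ and all other arguments equal to $I$. Then $w_i'(1-1/x)\le w_i(x-1)$ for all $x>0$, which forces $w_i'=w_i$. This argument also shows that the upper bound can hold for no other constants.

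(ii) Put $D\equiv B_1\oplus\dots\oplus B_n$, and define $L:\HH\to\HH^n$ by $Lv\equiv(\sqrt{w_i}\,(B_i-A)v)_i$. For a fixed operator $Z\ge0$ on $\HH^n$, set
$$
R^Z(A|\bB)\equiv\sum_iw_i(B_i-A)-L^*(D+Z)^{-1}L.
$$
Completing the square gives
$$
R^Z(A|\bB)[v]=\min_{\xi\in\HH^n}\Big\{Z[\xi]+\sum_i\big(B_i[\sqrt{w_i}\,v+\xi_i]-w_iA[v]-2\sqrt{w_i}\,{\rm Re}\langle Av,\xi_i\rangle\big)\Big\}.
$$
This expression increases with $\bB$ and involves $A$ only through $Av$, so $R^Z$ is quasi-monotone. For $Z=0$ it is the lower bound in (\ref{mainineq}). Hence every $R^Z$ satisfies (\ref{mainineq}).

Now fix $(A|\bB)$. By Douglas' lemma \cite{Douglas}, $0\le\Delta\le F^*F$ implies $\Delta=F^*KF$ with $0\le K\le I$. So every operator between the bounds has the form
$$
\sum_iw_i(B_i-A)-L^*D^{-1/2}KD^{-1/2}L,\qquad0\le K\le I.
$$
If $K$ is invertible, this is the value of $R^Z$ for $Z=D^{1/2}(K^{-1}-I)D^{1/2}$. Such values are norm dense between the bounds. By Tychonoff's theorem, the quasi-monotone maps satisfying (\ref{mainineq}) form a compact set for pointwise convergence in the weak operator topology. Their values at $(A|\bB)$ therefore form a closed set, which proves (ii).

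\hfill\qed

\begin{Cor}\label{means}
\begin{itemize}
\item[(i)] For every monotone mean $M:\PP^n\to\PP$ there is a unique probability vector $w$, called its weight vector, such that
\begin{equation}\label{HA}
\Big(\sum_{i=1}^nw_iB_i^{-1}\Big)^{-1}\le M(\bB)\le\sum_{i=1}^nw_iB_i\qquad(\bB\in\PP^n).
\end{equation}
\item[(ii)] For fixed $w$ and $\bB$, every operator between these bounds is the value at $\bB$ of a monotone mean with weight vector $w$.
\item[(iii)] Every order-preserving map $M:\SA^n\to\SA$ with $M(X,\dots,X)=X$ for all $X\in\SA$ is a weighted arithmetic mean.
\end{itemize}
\end{Cor}
{\it Proof:}
(i) Apply Theorem \ref{main} to $R(A|\bB)\equiv M(\bB)-A$. For $A=aI$ and $B_i=I$, the upper bound says $1-a\le(1-a)\sum_iw_i$ for all $a>0$. Hence $\sum_iw_i=1$, and we get the upper bound in (\ref{HA}). The lower bound follows by taking $A=(\sum_iw_iB_i^{-1})^{-1}$, for which the left side of (\ref{mainineq}) is zero.

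(ii) Embed $\HH$ in $\HH^n$ by $v\mapsto(\sqrt{w_i}\,v)_i$. With respect to $\HH^n=\HH\oplus\HH^\perp$, write
$$
B_1\oplus\dots\oplus B_n=\begin{pmatrix}\sum_iw_iB_i&L^*\\ L&D\end{pmatrix}.
$$
For a fixed $Z\ge0$ on $\HH^\perp$, put $M^Z(\bB)\equiv\sum_iw_iB_i-L^*(D+Z)^{-1}L$. This is a shorted operator \cite{AT}, so it is order-preserving in $\bB$. For $Z=0$ it is the harmonic mean, by the formula for the inverse of a block matrix. Hence $M^Z$ satisfies (\ref{HA}) and is a monotone mean. The last paragraph of the preceding proof now applies without change.

(iii) For $c\ge0$, the map $\bB\mapsto M(\bB-cI)+cI$ is a monotone mean on $\PP^n$. Its weight vector does not depend on $c$, because the upper bound for $M$ on $\PP^n$ already determines it. Thus, for large $c$,
$$
\Big(\sum_iw_i(X_i+cI)^{-1}\Big)^{-1}-cI\le M(\bX)\le\sum_iw_iX_i .
$$
The left side tends to the right side as $c\to\infty$.

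\hfill\qed

\begin{Rem}
A monotone mean that is invariant under permutations has equal weights. By (\ref{HA}), every monotone mean is Fr\'echet differentiable at each point of the diagonal, and satisfies the Lie--Trotter formula
$$
\lim_{p\to0}M(B_1^p,\dots,B_n^p)^{1/p}=\exp\Big(\sum_iw_i\log B_i\Big),
$$
which was derived from such bounds in \cite{HK}. Away from the diagonal a monotone mean need not even be continuous. Indeed, let $M_-$ and $M_+$ be the two bounds in (\ref{HA}). Then $\theta M_++(1-\theta)M_-$ is a monotone mean for every order-preserving function $\theta:\PP^n\to[0,1]$.
\end{Rem}

We next apply Theorem \ref{main} along each of the sets $B=aA$. This produces inequalities of the form (\ref{furuta}), and together they determine the map.

\begin{The}\label{rep}
Let $R:\PP\times\PP\to\SA$ be quasi-monotone; in particular, $R$ may be any order-preserving binary operation. Suppose that, for some function $f:(0,\infty)\to\mathbb{R}$,
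$$
R(A|aA)=f(a)A\qquad(A\in\PP,\ a>0).
$$
Then $f$ is continuous and $R(A|B)=P_f(A|B)$ for all $A,B\in\PP$. If $\dim\HH=\infty$, the functions that occur are exactly the operator monotone ones.
\end{The}
{\it Proof:}
For each $a>0$, Theorem \ref{main} applies to $R(A|aB)-f(a)A$. So there is $w_a\ge0$ with
\begin{equation}\label{autofuruta}
f(a)A+w_a\left(A-aAB^{-1}A\right)\le R(A|B)\le f(a)A+w_a\Big(\frac1aB-A\Big).
\end{equation}
For $B=xA$ this becomes
\begin{equation}\label{scalarfuruta}
f(a)+w_a\Big(1-\frac ax\Big)\le f(x)\le\ell_a(x)\equiv f(a)+w_a\Big(\frac xa-1\Big).
\end{equation}
Hence $f$ is continuous, and $w_a\le2(f(2a)-f(a))$ is locally bounded. The two bounds in (\ref{scalarfuruta}) differ by $w_a(x-a)^2/(ax)$.

Fix $A,B$, and put $X\equiv A^{-1/2}BA^{-1/2}$ and $Y\equiv A^{-1/2}R(A|B)A^{-1/2}$. Let $J\subset(0,\infty)$ be a compact interval, of length $d>0$, containing the spectrum of $X$. By (\ref{autofuruta}) and (\ref{scalarfuruta}), there is a constant $c$ such that, for all $a\in J$, both $G=\ell_a(X)-Y$ and $G=\ell_a(X)-f(X)$ satisfy
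$$
0\le G\le c(X-aI)^2.
$$
Split $J$ into $k$ disjoint intervals of length $d/k$, and let $F_1,\dots,F_k$ be the corresponding spectral projections of $X$. For $a$ in the $j$th interval,
$$
\|GF_j\|\le\|G\|^{1/2}\|F_jGF_j\|^{1/2}\le cd^2/k.
$$
Therefore $\Delta\equiv Y-f(X)$ satisfies $\|\Delta F_j\|\le2cd^2/k$, and
$$
\|\Delta^2\|=\Big\|\sum_{j=1}^k\Delta F_j\Delta\Big\|\le\frac{4c^2d^4}{k}.
$$
Letting $k\to\infty$ gives $R=P_f$. In particular $f(B)=R(I|B)$ is order-preserving, so $f$ is operator monotone when $\dim\HH=\infty$. The converse was noted before Theorem \ref{main}.

\hfill\qed

\begin{Cor}\label{unique}
\begin{itemize}
\item[(i)] Let $-1\le r\le1$. Let $R:\PP\times\PP\to\SA$ be quasi-monotone and satisfy
$$
R(A|abA)=R(A|aA)+a^rR(A|bA)\qquad(A\in\PP,\ a,b>0).
$$
Then $R=wT_r$ for a constant $w\ge0$. For $r=0$ this reads $R=wS$.
\item[(ii)] Let $0\le t\le1$. The only monotone mean $\sigma$ with $A\sigma(aB)=a^t(A\sigma B)$ for all $A,B\in\PP$ and $a>0$ is $\sharp_t$.
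\end{itemize}
\end{Cor}
{\it Proof:}
(i) The case $a=b=1$ gives $R(A|A)=0$. By Theorem \ref{main}, $R(A|bA)=w(b-1)A+O((b-1)^2)$ as $b\to1$, with $w$ independent of $A$. The hypothesis then shows that $a\mapsto R(A|aA)$ has derivative $wa^{r-1}A$. So $R(A|aA)=wT_r(A|aA)$, and Theorem \ref{rep} applies. (ii) Here $A\sigma(aA)=a^tA$, so Theorem \ref{rep} applies directly.

\hfill\qed

\vspace{2mm}
For numbers, every continuous strictly increasing function generates a monotone quasi-arithmetic mean. We now show that for operators the generator is determined by a single operator $K$ with $0\le K\le I$. For such $K$ and $B\in\PP$, put
$$
W_K(B)\equiv(I+K(B-I))^{-1}K,\qquad\Phi_K(B)\equiv(B-I)(I+K(B-I))^{-1}.
$$
The inverse exists because $I+K^{1/2}(B-I)K^{1/2}\in\PP$. The map $\Phi_K$ is injective, since $B-I=\Phi_K(B)(I-K\Phi_K(B))^{-1}$. For $0<t<1$, define
\begin{equation}\label{sigmaK}
A\sigma_KB\equiv A\nabla_tB-t(1-t)(B-A)\,W_K(B\nabla_tA)\,(B-A).
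\end{equation}
If $K$ is invertible and $Z\equiv K^{-1}-I$, then $W_K(B)=(B+Z)^{-1}$ and
$$
A\sigma_KB=(A+Z)\,!_t\,(B+Z)-Z,\qquad\Phi_K(B)=K^{-1}-K^{-1}(B+Z)^{-1}K^{-1}.
$$
In this case $\sigma_K$ is a monotone mean with weight vector $(1-t,t)$, and
\begin{equation}\label{PhiK}
\Phi_K(A\sigma_KB)=(1-t)\Phi_K(A)+t\Phi_K(B).
\end{equation}
By norm continuity in $K$, both facts hold for every $0\le K\le I$. By (\ref{HA}), the excluded weights $t=0,1$ give only the trivial means $A$ and $B$.

\begin{The}\label{KN}
Let $\sigma:\PP\times\PP\to\PP$ be a monotone mean with weight vector $(1-t,t)$, where $0<t<1$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Phi(A\sigma B)=(1-t)\Phi(A)+t\Phi(B)$ for some injective map $\Phi$ of $\PP$ into a real vector space.
\item[(ii)] $(A\sigma B)\sigma(C\sigma D)=(A\sigma C)\sigma(B\sigma D)$ for all $A,B,C,D\in\PP$.
\item[(iii)] $A\sigma(B\sigma C)=(A\sigma B)\sigma(A\sigma C)$ for all $A,B,C\in\PP$.
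\item[(iv)] $\sigma=\sigma_K$ for a unique operator $K$ with $0\le K\le I$.
\end{itemize}
\end{The}
{\it Proof:}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate, and (iv)$\Rightarrow$(i) is (\ref{PhiK}). The operator $K$ can be read off from (\ref{sigmaK}) by taking distinct multiples $A,B$ of $I$ with $B\nabla_tA=I$. It remains to construct $K$ under assumption (iii).

{\it Step 1: the relative entropy of $\sigma$.} We imitate the limit formula $T_r\to S$. By (\ref{HA}),
\begin{equation}\label{second}
0\le A\nabla_tB-A\sigma B\le t(1-t)(B-A)(B\nabla_tA)^{-1}(B-A).
\end{equation}
Fix $A$, and put $B^{(0)}\equiv B$ and $B^{(k+1)}\equiv A\sigma B^{(k)}$. Induction gives $A!_{t^k}B\le B^{(k)}\le A\nabla_{t^k}B$. So $t^{-k}(B^{(k)}-A)$ lies between $T_{-1}(A|B)$ and $T_1(A|B)$. By (\ref{second}), $B^{(k+1)}-A=t(B^{(k)}-A)+O(t^{2k})$. Hence the norm limit
$$
R(A|B)\equiv\lim_{k\to\infty}t^{-k}(B^{(k)}-A)
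$$
exists and satisfies
\begin{equation}\label{Rbound}
0\le B-A-R(A|B)\le(B-A)B^{-1}(B-A).
\end{equation}
By (iii) and (\ref{second}), $(B\sigma C)^{(k)}=B^{(k)}\sigma C^{(k)}=B^{(k)}\nabla_tC^{(k)}+O(t^{2k})$. Therefore
\begin{equation}\label{affine}
R(A|B\sigma C)=(1-t)R(A|B)+tR(A|C).
\end{equation}

{\it Step 2: $R(A|B)[v]$ depends on $A$ only through $Av$.} Suppose $A'\in\PP$ and $A'v=Av$. Then $R(A'|A)[v]=0$ by (\ref{Rbound}). With $B^{(k)}$ formed from $A$ as above, (\ref{affine}) and then (\ref{Rbound}) give
$$
t^kR(A'|B)[v]=R(A'|B^{(k)})[v]=(B^{(k)}-A)[v]+O(t^{2k}).
$$
Thus $R(A'|B)[v]=R(A|B)[v]$.

{\it Step 3: $R$ is quadratic in $A$.} Fix $B$ and put $G(A)\equiv B-A-R(A|B)$. For $y\ne0$ and $\tau>0$, (\ref{Rbound}) shows that
$$
G(B+\tau^{-1}yy^*)=q(y,\tau)\,\tau^{-2}yy^*,\qquad0\le q(y,\tau)\le B^{-1}[y].
$$
Suppose $\tau\equiv(A-B)[v]>0$ and let $y\equiv(A-B)v$. Then $A$ and $B+\tau^{-1}yy^*$ agree on $v$, so Step 2 gives
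\begin{equation}\label{qform}
G(A)[v]=q(y,\tau).
\end{equation}
Take $A=B+\Gamma^{-1}$ with $\Gamma\in\PP$, and $v=\Gamma y$. We see that $y\mapsto q(y,\Gamma[y])$ is the quadratic form of $\Gamma G(A)\Gamma$.

Let $y,z$ be orthogonal nonzero vectors and $\tau,\tau'>0$. Choose $\Gamma$ with eigenvectors $y,z$ such that $\Gamma[y]=\tau$ and $\Gamma[z]=\tau'$. The parallelogram identity gives
$$
2q(y,\tau)+2q(z,\tau')=q(y+z,\tau+\tau')+q(y-z,\tau+\tau').
$$
So for $\delta>0$ the increment $q(y,\tau+\delta)-q(y,\tau)=q(z,1+\delta)-q(z,1)$ does not depend on $\tau$. Since $q(y,\cdot)$ is bounded, this increment is zero. The choice $\Gamma=I$ now yields $q(y,\tau)=W(B)[y]$, where $W(B)\equiv G(B+I)$ and $0\le W(B)\le B^{-1}$. We claim that
\begin{equation}\label{quadratic}
R(A|B)=B-A-(B-A)W(B)(B-A).
\end{equation}
By (\ref{qform}), the quadratic forms of the two sides agree on the open set $\{v:(A-B)[v]>0\}$. If this set is nonempty, they agree everywhere. For arbitrary $A$ and $v\ne0$, Step 2 allows us to replace $A$ by $A+N(I-E_v)$, and the set is then nonempty for large $N$. This proves (\ref{quadratic}).

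{\it Step 4: determination of $W$.} Fix $A$ and put $U(B)\equiv W(B)(B-A)$. For small $E\in\SA$, (\ref{quadratic}) gives
$$
R(A+E|B)=R(A|B)-E+EU(B)+U(B)^*E-EW(B)E.
$$
Insert this into $R(A+E|A\sigma B)=(1-t)R(A+E|A)+tR(A+E|B)$. The terms quadratic in $E$ give $W(A\sigma B)=(1-t)W(A)+tW(B)$, so $W(B^{(k)})\to W(A)$. The linear terms show that $\Lambda\equiv U(A\sigma B)-tU(B)$ satisfies $E\Lambda+\Lambda^*E=0$ for all $E\in\SA$. Thus $\Lambda$ is skew-adjoint and commutes with $\SA$, that is, $\Lambda\in i\mathbb{R}I$. Iterating, $U(B)-t^{-k}U(B^{(k)})\in i\mathbb{R}I$. In the limit, with $X\equiv B-A$,
$$
W(B)X-W(A)\big(X-XW(B)X\big)\in i\mathbb{R}I.
$$
If $X$ is invertible, we multiply by $X^{-1}$ on the right and take self-adjoint parts:
$$
W(B)-W(A)=-\tfrac12\big(W(A)XW(B)+W(B)XW(A)\big).
$$
Since $W$ is locally bounded, it is therefore continuous, and then differentiable, along every segment in $\PP$ with invertible direction $X$. Along such a segment it solves $W'=-WXW$.

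Put $K\equiv W(I)$, so that $0\le K\le I$. The map $W_K$ solves the same equation and has the same value at $I$. By uniqueness along the segments from $I$ to $NI$ and from $NI$ to $B$, with $N$ large, $W=W_K$. Now (\ref{quadratic}) gives $R(I|\cdot)=\Phi_K$. Comparing (\ref{affine}) with (\ref{PhiK}) and using the injectivity of $\Phi_K$, we conclude that $\sigma=\sigma_K$.

\hfill\qed

\begin{Rem}
The values $K=0$ and $K=I$ give the arithmetic and the harmonic mean. The other scalar values of $K$ give the resolvent averages of \cite{BMW}. For a projection $K$ of rank one, (\ref{sigmaK}) is the classical formula for the conductivity of a layered material \cite{Milton}. Moreover, $(A+\|A\|I)\,!_t\,(B+\|A\|I)-\|A\|I$ is a monotone mean, because $(A+Z)\,!_t\,(B+Z)-Z$ increases with $Z$. It is continuous, homogeneous and unitarily invariant. Its value at $(A,2A)$ is not a multiple of $A$ unless $A$ is scalar. So these three properties cannot replace the hypothesis on proportional pairs in Theorem \ref{rep}.
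\end{Rem}

Our last result shows that, in a $C^*$-algebra, a commutative ideal is the only obstruction to (\ref{HA}). Monotone means on the invertible positive elements are defined as before. We use Kadison's transitivity theorem \cite{Kadison2}: in an irreducible representation, any bounded self-adjoint operator agrees on a given finite-dimensional subspace with the image of a self-adjoint element.

\begin{The}\label{cstar}
Let $\mathcal{A}$ be a unital $C^*$-algebra and $n\ge2$. The following are equivalent.
\begin{itemize}
\item[(i)] $\mathcal{A}$ has no nonzero commutative closed two-sided ideal.
\item[(ii)] For every monotone mean $M$ of $n$ invertible positive elements of $\mathcal{A}$, there are central elements $z_i\ge0$ with $\sum_iz_i=1$ such that, for all invertible positive $b_1,\dots,b_n$,
$$
\Big(\sum_iz_ib_i^{-1}\Big)^{-1}\le M(b_1,\dots,b_n)\le\sum_iz_ib_i.
$$
\end{itemize}
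\end{The}
{\it Proof:}
Assume (i). Let $\pi$ be an irreducible representation of dimension at least two, and $V$ an isometry of $\mathbb{C}^2$ into its space. Put $\Psi(b)\equiv V^*\pi(b)V$. For a positive definite $2\times2$ matrix $B$, let $\mathcal{D}_B$ be the set of invertible positive $b$ for which $B-\Psi(b)$ is positive definite.

We first show that $\mathcal{D}_B$ is directed upwards. Let $b,b'\in\mathcal{D}_B$ and let $\varepsilon>0$ be small. Transitivity, applied to square roots, provides $g,g'\ge0$ with $\Psi(b+g)=\Psi(b'+g')=B-2\varepsilon I$. Put $d\equiv b+g-b'-g'$. Since $\Psi(d)=0$, the ranges of $V$ and $\pi(d)V$ are orthogonal. Choose a self-adjoint $k$ such that $\pi(k)$ is zero on the first range and the identity on the second. Then $l\equiv(d+dk-kd)/2$ satisfies $d=l+l^*$ and $\pi(l)V=0$. The element
$$
c\equiv b+g+\varepsilon+\varepsilon^{-1}l^*l=b'+g'+\varepsilon^{-1}(\varepsilon+l)^*(\varepsilon+l)
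$$
dominates $b$ and $b'$, and $\Psi(c)=B-\varepsilon I$. So $\mathcal{D}_B$ is directed, and $\Psi(b)$ increases to $B$ along it.

Let $\overline M(B_1,\dots,B_n)$ be the limit of the increasing net $\Psi(M(b_1,\dots,b_n))$, where $b_i\in\mathcal{D}_{B_i}$. The net is bounded, because the $b_i$ have a common upper bound in $\mathcal{D}_{B_1+\dots+B_n}$. The map $\overline M$ is order-preserving. Also $\overline M(B,\dots,B)=B$, since constant tuples are cofinal in $\mathcal{D}_B^n$. We apply Corollary \ref{means} to $\overline M$, and repeat the construction for the mean $M(b_1^{-1},\dots,b_n^{-1})^{-1}$. This gives probability vectors $w(V)$ and $w'(V)$ with
$$
\Psi(M(b_1,\dots,b_n))\le\sum_iw_i(V)\Psi(b_i),\qquad\Psi(M(b_1,\dots,b_n)^{-1})\le\sum_iw'_i(V)\Psi(b_i^{-1}).
$$
Suppose that the ranges of $V$ and $V'$ share a unit vector $\xi$. Take scalars $b_i=s_i>0$ and use the inequality $Y[\xi]\,Y^{-1}[\xi]\ge1$. We obtain
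$$
\Big(\sum_iw_i(V)s_i\Big)\Big(\sum_iw_i'(V')/s_i\Big)\ge1,
$$
with equality at $s=(1,\dots,1)$. Differentiation there gives $w(V)=w'(V')$. Any two planes meet a third one nontrivially, so all these vectors equal one vector $w(\pi)$. Thus $\pi(M(b_1,\dots,b_n))$ lies between the harmonic and arithmetic means of the $\pi(b_i)$ with weights $w(\pi)$.

The intersection of the kernels of all such $\pi$ is an ideal whose irreducible representations are one-dimensional. It is commutative, and hence zero. The direct sum of these representations is therefore faithful. Put
$$
z_{i,\varepsilon}\equiv\varepsilon^{-1}\big(M(1,\dots,1+\varepsilon,\dots,1)-1\big),
$$
with $1+\varepsilon$ in the $i$th place. Then $w_i(\pi)/(1+\varepsilon)\le\pi(z_{i,\varepsilon})\le w_i(\pi)$ for every $\pi$. So $z_{i,\varepsilon}$ converges in norm, as $\varepsilon\downarrow0$, to an element $z_i$ with $\pi(z_i)=w_i(\pi)I$. By faithfulness, these elements have the properties required in (ii).

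Conversely, let $\mathcal{J}\cong C_0(\Omega)$ be a nonzero commutative closed ideal. It is central, because an irreducible representation of $\mathcal{A}$ either annihilates $\mathcal{J}$ or is one-dimensional. Choose $z\in\mathcal{J}$ with $z\ge0$ and $\|z\|=1$. With the maximum taken in $C_0(\Omega)$, the map
$$
M(b_1,\dots,b_n)\equiv(1-z)b_1+\max_i(zb_i)
$$
is a monotone mean. For a character $\chi$ of $\mathcal{A}$ with $\chi(z)=1$, we have $\chi(M(b_1,\dots,b_n))=\max_i\chi(b_i)$. Since $n\ge2$, this is not bounded above by any weighted arithmetic mean, so (ii) fails.

\hfill\qed

\end{document}
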